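# The Distortion of the Fourier Sliced-Wasserstein Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier Sliced-Wasserstein (FSW) embedding of Amir and Dym maps multisets of at most $N$ points in $\mathbb R^d$ into $\mathbb R^m$, and is bi-Lipschitz once $m>2Nd$. We determine its distortion. For $d\ge2$ and $m\ge4Nd$, the logarithm of the distortion is of order $N\log(1+N^2d/m)$, up to a factor $\log N$ in $m$ and an additive $O(\log(Nd))$. For fixed $d$, the distortion is therefore $N^{\Theta(N)}$ at near-optimal dimension, and it becomes polynomial only at $m\approx N^3d$.

Training cannot remove this obstruction. If the slicing directions are in general position, then no choice of frequencies and no linear output layer gives polynomial distortion before $m\approx N^2d$, and this threshold is attained.

Finally, we show that rescaling the frequencies and multiplying each cosine by a random step function gives polynomial distortion already at $m=4Nd$. The modified embedding has the same asymptotic running time and still estimates the squared sliced Wasserstein distance without bias.

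## 1 Introduction

Many learning pipelines represent a point cloud, or the neighborhood of a graph vertex, by a single vector that does not depend on the order of the points. Such a representation is most useful when distances between the vectors reflect Wasserstein distances between the inputs. Sum-pooling cannot achieve this in the bi-Lipschitz sense (Amir et al., 2023), whereas sorting one-dimensional projections can (Balan et al., 2022).

Amir and Dym (2025) extended the sorting approach to multisets of varying size. Each coordinate of their FSW embedding projects the input in a random direction and evaluates the cosine transform of the resulting quantile function at a random frequency. They proved that $2Nd+1$ coordinates almost surely give a bi-Lipschitz map.

Their proof gives no estimate of the Lipschitz constants. Yet the guarantees that a bi-Lipschitz map provides, for example in nearest-neighbor search, depend on the ratio of these constants.

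**Definition.** Let $E$ map multisets of size at most $N$ into a normed space. Its *distortion* $\kappa(E)$ is the infimum of $\beta/\alpha$ over all $\alpha,\beta>0$ such that
$$\alpha\, \mathcal W_2(X,Y)\le\|E(X)-E(Y)\|\le\beta\, \mathcal W_2(X,Y)\qquad\text{for all }X,Y.$$
If there are no such constants, $\kappa(E)=\infty$.

**Main goal.** Find the distortion of the FSW embedding as a function of $N$, $d$ and $m$.

**Main results.** For this summary, assume that $d\ge2$ is at most polynomial in $N$.

1. **Random parameters:** For $4Nd\le m\le N^{2-\varepsilon}d$, with $\varepsilon>0$ fixed, the distortion is $N^{\Theta(N)}$. Polynomial distortion requires $m=\Omega(N^3d/\log N)$ and holds for $m\ge N^3d$ (Theorem 4.1).
2. **Trained parameters:** For any directions in general position, any frequencies and any linear output layer, polynomial distortion requires $m=\Omega(N^2d/\log N)$. It is achievable with $m=N^2d$ (Theorem 4.2).
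3. **A well-conditioned variant:** A randomly modulated version of the embedding has distortion $N^{O(1)}$ for all $m\ge4Nd$, independently of $d$ (Theorem 4.3).

## 2 Problem setting

### 2.1 Theoretical background

Throughout, $N\ge16$ and $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. *With high probability* means with probability at least $1-Ce^{-cNd}$.

**Multisets and distances.** We identify a nonempty multiset with the uniform distribution on its elements. The multisets over $\mathbb R^d$ of size at most $N$ form the space $\mathcal S_{\le N}$, and those of size exactly $N$ form $\mathcal S_N$. Between multisets of sizes $n$ and $n'$ there is a $\mathcal W_1$-optimal plan with entries in $\frac1{nn'}\mathbb Z$. Hence
$$\mathcal W_1\le \mathcal W_p\le \mathcal W_\infty\le N^2\,\mathcal W_1\qquad\text{on }\mathcal S_{\le N},\tag{1}$$
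and the choice of $p$ affects distortion by at most a factor $N^2$.

**Slices.** For a unit vector $v$, let $Q_{v^TX}$ be the quantile function of the projection $v^TX$. Then $\mathcal W_p(v^TX,v^TY)=\|Q_{v^TX}-Q_{v^TY}\|_{L^p(0,1)}$. The sliced Wasserstein distance is given by $\mathcal{SW}^2(X,Y)=\mathbb E_v\mathcal W_2^2(v^TX,v^TY)$, with $v$ uniform on the sphere.

**The FSW embedding.** All embeddings in this paper have coordinates
$$E_k(X)=\int_0^1Q_{v_k^TX}(t)\,\gamma_k(t)\,dt,\qquad k\in[m].\tag{2}$$
The embedding $E^{\rm FSW}_m$ uses $\gamma_k(t)=2(1+\xi_k)\cos(2\pi\xi_kt)$. Unless stated otherwise, all parameters are independent, $v_k$ is uniform on the sphere, and $\xi_k\ge0$ has density $(1+\xi)^{-2}$.

The directions are *in general position* if every set of at most $d$ of them is linearly independent. Random directions have this property almost surely.

### 2.2 Existing distortion bounds

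The closest work is that of Dym et al. (2025), on multisets of fixed size. For the sort embedding, which keeps all $N$ order statistics of each slice, they obtain distortion of order $N^2$ from roughly $N^2d$ slices, and a lower bound of order $\sqrt N$. They also compress the output by a dense random matrix. The planar upper bound goes back to Carrière et al. (2017).

Dym and Gortler (2024) keep one generic linear functional of each sorted slice and prove injectivity with $2Nd+1$ slices. The distortion estimates above cover neither their construction nor the FSW embedding.

Fourier matrices whose frequencies leave a gap can be exponentially ill-conditioned (Moitra, 2015; Barnett, 2022), and our first lower bound adapts this phenomenon. Gaps alone do not give the thresholds $N^3d$ and $N^2d$. These come from a second construction, which exploits the nonlinearity of sorting.

## 3 Proposed method

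We modify the FSW embedding in two steps. The first moves the typical frequency from order $1$ to order $N$. The second spreads the spectrum of the input, as in the random demodulator of Tropp et al. (2010).

**Definition 3.1.** The *dilated embedding* $E^{\rm dil}_m$ is (2) with
$$\gamma_k(t)=2\sqrt N\,(1+\xi_k)\cos(2\pi N\xi_kt).$$
The *modulated embedding* $E^{\rm mod}_m$ multiplies this weight by $g_k(t)=g_{k,\lceil Nt\rceil}$, where the $g_{k,l}$ are independent and uniform on $[-\sqrt3,\sqrt3]$.

Note that $E_m^{\rm dil}$ is an FSW embedding with frequencies $N\xi_k$, followed by a diagonal linear map. The next theorem shows that modulation retains the approximation property and the cost of the original method.

**Theorem 3.2** (Proof in Appendix A.1). *If $X,Y$ lie in the ball of radius $R$ about the origin, then $\frac1m\|E^{\rm mod}_m(X)-E^{\rm mod}_m(Y)\|^2$ has mean $\mathcal{SW}^2(X,Y)$ and standard deviation at most $14R\,\mathcal{SW}(X,Y)/\sqrt m$. The embedding is computable in $O(mNd+mN\log N)$ time.*

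## 4 Theoretical results

We begin with the FSW embedding under its original parameter distribution.

**Theorem 4.1** (Proof in Appendices A.2 and A.4). *For each $m$, the following hold with high probability.*

1. *For every linear map $A$ from $\mathbb R^m$ to a normed space,*
$$\log\kappa(A\circ E^{\rm FSW}_m)\ge cN\log\Big(1+\frac{N^2d}{m}\Big)-C\log(Nd).$$
2. *If $m\ge4Nd$, then*
$$\log\kappa(E^{\rm FSW}_m)\le CN\log\Big(1+\frac{N^2d\log N}{m}\Big)+C\log N.$$

Only about $m/N$ of the random frequencies are of order $N$ or larger, so one might hope that better frequencies solve the problem. They save one factor of $N$ in the dimension, but no more.

**Theorem 4.2** (Proof in Appendices A.2 and A.4).

1. *For all directions in general position, all frequencies, and every linear map $A$ into a normed space,*
$$\kappa(A\circ E^{\rm FSW}_m)\ge\frac1{4m\sqrt N}\exp\Big(\frac{cN^2d}{Nd+m}\Big).$$
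2. *If $m\ge4Nd$, then with high probability $\log\kappa(E^{\rm dil}_m)\le C(1+N^2d/m)\log N$.*

Both lower bounds hold already on $\mathcal S_N$. There, the assumption $d\ge2$ is essential for Theorem 4.2. For $d=1$, the frequencies $0,\frac12,\dots,\frac{N-1}2$ give the discrete cosine transform of the sorted input, which is an isometry after diagonal rescaling.

The idea behind Theorem 4.2 is as follows. We perturb a collinear cluster by a signal whose spectrum is concentrated in a narrow band. Only the coordinates with frequencies in that band can detect the perturbation appreciably. We then add the same distant points, which we call *spectators*, to both multisets. In a chosen slice, a spectator projects into the cluster and shifts the ranks of some of its points. In all other slices it projects far away. Two spectators can make $d-1$ chosen coordinates of the difference vanish exactly. The band may therefore contain of order $Nd$ frequencies, and the perturbation still goes almost undetected.

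This argument relies on the behavior of cosines under shifts. Modulation destroys that behavior.

**Theorem 4.3** (Proof in Appendix A.4). *If $m\ge4Nd$, then with high probability $\kappa(E^{\rm mod}_m)\le N^C$.*

We have not optimized the exponent $C$, and it is larger than the exponent $2$ of Dym et al. (2025). In exchange, the theorem uses $4Nd$ slices instead of roughly $N^2d$, and it allows multisets of different sizes.

## 5 Numerical example

The lower bound is large at ordinary problem sizes. Take $N=1024$, $d=3$ and $m=2Nd+1=6145$. The expected number of frequencies above $16$ is $6145/17<384$. By Chernoff's bound, there are fewer than $768$ of them with probability at least $1-e^{-128}$. Proposition A.2, with $\ell=256$ and $\Xi=16$, then gives
$$\kappa(E_m^{\rm FSW})\ge\frac{(32/\pi)^{765}}{4\cdot6145\cdot2^{255}}>10^{680}.$$
This concerns the worst pair of inputs for the drawn parameters. It is consistent with the accuracy on each fixed pair, and with the empirical performance, reported by Amir and Dym.

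## 6 Conclusion

Up to logarithms, polynomial distortion takes $N^3d$ coordinates for the FSW embedding, $N^2d$ for its best parameters with directions in general position, and $Nd$ after random modulation. Removing the factor $\log N$ between our bounds remains open. Our lower bounds do not cover repeated directions or nonlinear output layers.

## A Proofs

Appendix A.1 proves Theorem 3.2, and Appendix A.2 proves the lower bounds. Appendix A.3 reduces the upper bounds to estimates for a single step function, which are established in Appendix A.4. For a pair $X,Y$, we write $F_k=E_k(Y)-E_k(X)$ and $F=(F_1,\dots,F_m)$.

### A.1 Probabilistic properties

*Proof of Theorem 3.2.* Consider one coordinate, omit the index $k$ from its parameters, and let $f=Q_{v^TY}-Q_{v^TX}$. The substitution $x=N\xi$ and Plancherel's theorem give
$$\mathbb E_\xi F_k^2=\int_0^\infty\Big(2\int_0^1 g(t)f(t)\cos(2\pi xt)\,dt\Big)^2dx=\int_0^1g^2f^2.$$
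Averaging over $g$ and $v$ yields $\mathbb EF_k^2=\mathcal{SW}^2(X,Y)$.

Write $F_k=\sum_lg_la_l$, where $a_l$ is the contribution of the cell $\mathcal I_l=(\frac{l-1}N,\frac lN)$. If $Q$ is monotone and $|Q|\le R$, then the trivial bound and integration by parts give
$$\Big|\int_{\mathcal I_l}Q(t)\cos(2\pi N\xi t)\,dt\Big|\le\frac RN\min\Big\{1,\frac2{\pi\xi}\Big\}\le\frac{2R}{N(1+\xi)}.$$
Thus $|a_l|\le8R/\sqrt N$ and $\sum_la_l^2\le64R^2$. Since $\mathbb Eg_l^4\le3$,
$$\mathbb EF_k^4\le3\,\mathbb E\Big(\sum_la_l^2\Big)^2\le192R^2\,\mathcal{SW}^2(X,Y).$$
Independence of the coordinates gives the bound on the standard deviation.

To compute a coordinate, project and sort the points. The function $g\,Q_{v^TX}$ has at most $2N$ constant pieces, and its integral against the cosine is explicit on each. ∎

### A.2 Lower bounds

In this subsection the directions are in general position, $E=E_m^{\rm FSW}$, and $A$ is any linear map into a normed space. We work on $\mathcal S_N$ with the metric $\Delta=\sqrt N\,\mathcal W_2$. Integrating (2) over the cells gives
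$$E_k(X)=\omega_k\sum_{j=1}^N\chi_k(j)\,(v_k^TX)_{(j)},\qquad \chi_k(j)=\cos\big((j-\tfrac12)\theta_k\big),\qquad\theta_k=\frac{2\pi\xi_k}N.$$
Here $(\cdot)_{(j)}$ denotes the $j$-th smallest entry, and the real number $\omega_k$ depends only on $\xi_k$ and $N$.

Put $\psi(z)=(1-z)(1-z^2)$. Then
$$|\psi(e^{i\theta_k})|=4|\sin(\theta_k/2)\sin\theta_k|=2|\chi_k(1)-\chi_k(2)|.$$
Our first lemma shows that a linear layer cannot compensate for a difference that is small in every coordinate.

**Lemma A.1.** *Suppose that $X\ne Y$ in $\mathcal S_N$ satisfy $|F_k|\le\tau\,|\omega_k\psi(e^{i\theta_k})|\,\Delta(X,Y)$ for all $k$. Then $\kappa(A\circ E)\ge1/(4m\tau)$.*

*Proof.* Let $\beta$ be the Lipschitz constant of $A\circ E$ with respect to $\Delta$, and fix $k$. Since $d\ge2$ and no two directions are parallel, some nonzero vector is orthogonal to $v_k$ and to no other direction. We can therefore choose $Z\in\mathcal S_N$ whose two smallest projections on $v_k$ coincide, with no other ties in any slice.

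Let $Z_t$ be obtained by moving one of these two points by $tv_k$. All coordinates except the $k$-th are affine in $t$ near $0$. So, for small $t>0$,
$$E(Z_t)+E(Z_{-t})-2E(Z)=t\,\omega_k\big(\chi_k(2)-\chi_k(1)\big)e_k.$$
After applying $A$, the left side has norm at most $2\beta t$. Hence $|\omega_k\psi(e^{i\theta_k})|\,\|Ae_k\|\le4\beta$ for every $k$, and
$$\|AF\|\le\sum_k|F_k|\,\|Ae_k\|\le4m\tau\beta\,\Delta(X,Y).\qquad∎$$

Fix a unit vector $u$ that is orthogonal to no $v_k$. In slice $k$, the point $ju$ has rank $\rho_k(j)$ among $u,2u,\dots,nu$. Either $\rho_k(j)=j$ for all $j$, or $\rho_k(j)=n+1-j$ for all $j$. For a real polynomial $H(z)=\sum_{j=1}^nh_jz^{j-1}$ and an integer $b$, set
$$\phi_k(b)=\sum_{j=1}^nh_j\,\chi_k(b+\rho_k(j)).$$
Writing the cosine as the real part of an exponential shows that
$$|\phi_k(b)|\le|H(e^{i\theta_k})|,\qquad \phi_k(b)+\phi_k(b+2)=2\cos\theta_k\;\phi_k(b+1).\tag{3}$$

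We first treat the case in which most frequencies are low.

**Proposition A.2.** *Let $1\le\ell\le N-3$ be an integer and let $\Xi>0$. If fewer than $\ell d$ frequencies exceed $\Xi$, then*
$$\kappa(A\circ E)\ge\frac1{4m\,2^{\ell-1}}\Big(\frac N{2\pi\Xi}\Big)^{N-3-\ell}.$$

*Proof.* Put $r=N-3-\ell$. For a polynomial $P$ of degree less than $\ell$ with coefficients in $\mathbb R^d$, define $h_j\in\mathbb R^d$ by
$$H(z)=\sum_{j=1}^Nh_jz^{j-1}=\psi(z)(1-z)^rP(z).$$
Let $X=\{ju\}_{j=1}^N$ and $Y=\{ju+th_j\}_{j=1}^N$. For small $t>0$ no rank changes, so
$$F_k=t\,\omega_k\sum_j\langle v_k,h_j\rangle\chi_k(\rho_k(j)),\qquad\Delta(X,Y)=t\Big(\sum_j\|h_j\|^2\Big)^{1/2}.$$
The sum in $F_k$ is linear in the $\ell d$ coefficients of $P$. Choose $P\neq0$ so that it vanishes whenever $\xi_k>\Xi$.

The Mahler measure $\mathfrak m(p)=\exp\int_0^1\log|p(e^{2\pi is})|\,ds$ is multiplicative. In terms of coefficient norms, it satisfies $2^{-\deg p}\|p\|_1\le\mathfrak m(p)\le\|p\|_2$ (Mahler, 1960, and Jensen's inequality). Since $\mathfrak m(\psi)=\mathfrak m(1-z)=1$, the components of $P$ and $H$ satisfy $\|P_i\|_1\le2^{\ell-1}\|H_i\|_2$. Therefore $t\|P(z)\|\le2^{\ell-1}\Delta(X,Y)$ for $|z|=1$.

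If $\xi_k\le\Xi$, then $|1-e^{i\theta_k}|\le2\pi\Xi/N$. Applying (3) to the polynomial $v_k^TH$ shows that the hypothesis of Lemma A.1 holds with $\tau=2^{\ell-1}(2\pi\Xi/N)^r$. ∎

The next proposition contains the spectator construction.

**Proposition A.3.** *Let $M$ be the number of indices $k$ with $\cos\theta_k\le0$. Then*
$$\kappa(A\circ E)\ge\frac1{4m\sqrt N}\exp\Big(\frac{cN^2d}{Nd+M}\Big).$$

*Proof.* Put $K=\lfloor N/4\rfloor$, $n=N-2K$ and $q=\lfloor n/4\rfloor-1$. Then $K\ge N/5$ and $q\ge N/24$.

*Step 1: the band.* Divide $[-\frac12,0]$ into $B=\max\{1,\lceil M/(K(d-1))\rceil\}$ equal intervals. Their half-length is
$$\delta=\frac1{4B}\ge\frac{Nd}{4(Nd+10M)}.$$
By the pigeonhole principle, the center $y_0$ of one of them is such that
$$\mathcal G=\{k:|\cos\theta_k-y_0|<\delta\}$$
has at most $K(d-1)$ elements.

We use a Chebyshev window, as in Dolph (1946). Let $T_q$ be the Chebyshev polynomial of degree $q$, and set
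$$p(y)=T_q\Big(1+\frac{\delta^2-(y-y_0)^2}2\Big),\qquad H(z)=\psi(z)\,z^{2q}\,p\Big(\frac{z+z^{-1}}2\Big).$$
This $H$ is a real polynomial of degree $4q+3\le n-1$. Write $H(z)=\sum_{j=1}^nh_jz^{j-1}$.

If $y\in[-1,1]$ and $|y-y_0|\ge\delta$, then the argument of $T_q$ lies in $[-1,1]$. Hence
$$|H(e^{i\theta_k})|\le|\psi(e^{i\theta_k})|\qquad\text{for }k\notin\mathcal G.\tag{4}$$
On the other hand, $p(y_0)=T_q(1+\delta^2/2)\ge\frac12(1+\delta)^q$, and $|\psi(e^{i\theta})|\ge\sqrt6$ when $\cos\theta=y_0$. Evaluating $H$ at this point gives
$$\|h\|_1\ge(1+\delta)^q.\tag{5}$$

*Step 2: the multisets.* Fix $t>0$ with $t\|h\|_\infty<\frac12$. The multiset $X$ contains the cluster $\{ju\}_{j=1}^n$, and $Y$ contains the cluster $\{(j+th_j)u\}_{j=1}^n$. In every slice, both clusters project into the interior of $\mathcal J=[-n-2,n+2]$.

Partition $\mathcal G$ into possibly empty groups $\mathcal G_1,\dots,\mathcal G_K$ of size at most $d-1$. By general position, there are vectors $w_l$ such that $\langle v_k,w_l\rangle=0$ exactly when $k\in\mathcal G_l$.

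For each $k\in\mathcal G$, introduce parameters $(a_k,a_k')\in\mathcal J^2$. Let $\zeta_l,\zeta_l'$ be the unique vectors in $\operatorname{span}\{v_k:k\in\mathcal G_l\}$ with
$$\langle v_k,\zeta_l\rangle=a_k,\qquad\langle v_k,\zeta_l'\rangle=a_k'\qquad(k\in\mathcal G_l).$$
Add the $2K$ spectators $\Gamma w_l+\zeta_l$ and $\Gamma w_l+\zeta'_l$ to both $X$ and $Y$.

The vectors $\zeta_l,\zeta_l'$ range over a bounded set. We can thus fix $\Gamma$ so large that the following holds for all parameter values: whenever $k\notin\mathcal G_l$, both spectators of group $l$ project outside $\mathcal J$ in slice $k$, on the side given by the sign of $\langle v_k,w_l\rangle$.

A spectator that projects outside $\mathcal J$ has the same rank in $X$ and in $Y$, so its contribution to $F_k$ cancels. Let $b_k$ be the number of spectators to the left of $\mathcal J$ in slice $k$. This number does not depend on the parameters.

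*Step 3: frequencies outside the band.* For $k\notin\mathcal G$, we have $F_k=t\omega_k\langle v_k,u\rangle\phi_k(b_k)$. By (3) and (4),
$$|F_k|\le t\,|\omega_k\psi(e^{i\theta_k})|.\tag{6}$$

*Step 4: frequencies inside the band.* For $k\in\mathcal G$, the coordinate $F_k$ is a continuous function of $(a_k,a_k')$ and does not depend on the other parameters. Place each of $a_k,a_k'$ at an endpoint of $\mathcal J$, with exactly $i\in\{0,1,2\}$ of them at the left endpoint. Then
$$F_k=t\,\omega_k\langle v_k,u\rangle\,\phi_k(b_k+i).$$
Since $\cos\theta_k\le0$, the recurrence in (3) shows that these three values cannot all be positive or all be negative. As $\mathcal J^2$ is connected, some choice of $(a_k,a_k')$ gives $F_k=0$. Make this choice for every $k\in\mathcal G$. Now (6) holds for all $k$.

*Step 5: the distance.* By Kantorovich–Rubinstein duality, $\mathcal W_1$ depends only on the difference of the two measures, so the spectators do not affect it. The clusters lie on a line in the same order, and hence $\mathcal W_1(X,Y)=t\|h\|_1/N$. By (5),
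$$\Delta(X,Y)\ge\sqrt N\,\mathcal W_1(X,Y)\ge t(1+\delta)^q/\sqrt N.$$
Lemma A.1 applies with $\tau=\sqrt N(1+\delta)^{-q}$, and the bounds on $q$ and $\delta$ finish the proof. ∎

Since $M\le m$, this proves part 1 of Theorem 4.2.

*Proof of Theorem 4.1, part 1.* If $m>N^3d$, the claim follows from $\kappa\ge1$. So assume $m\le N^3d$, which gives $\log m\le3\log(Nd)$, and put $R=N^2d/m$. We use Chernoff's bound in the following form: a binomial variable with mean at most $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$. Recall that $\mathbb P(\xi_k>x)=1/(1+x)$.

Suppose that $R\ge10^4$. Take $\ell=\lfloor N/4\rfloor$ and $\Xi=2m/(\ell d)$. With high probability, fewer than $\ell d$ frequencies exceed $\Xi$. We have $N/(2\pi\Xi)\ge R/(20\pi)$ and $N-3-\ell\ge N/2$. Proposition A.2 therefore gives
$$4m\,\kappa(A\circ E)\ge(R/100)^{N/2}\ge R^{N/4}.$$

Suppose that $R<10^4$. The inequality $\cos\theta_k\le0$ requires $\xi_k\ge N/4$. Since $m/N>Nd/10^4$, we have $M\le8m/N$ with high probability. The exponent in Proposition A.3 is then at least $cNR/(R+8)$, which is at least a constant multiple of $N\log(1+R)$. ∎

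### A.3 From one pair to all pairs

Let $\mathcal F$ consist of the step functions on $(0,1)$ whose jumps lie in $\frac1n\mathbb Z\cup\frac1{n'}\mathbb Z$ for some $n,n'\le N$. It contains every difference $Q_{v^TY}-Q_{v^TX}$ with $X,Y\in\mathcal S_{\le N}$. Each piece of $f\in\mathcal F$ has length at least $N^{-2}$, so $\|f\|_\infty\le N\|f\|_2$.

We use three standard facts about independent uniform unit vectors $v,v_1,\dots,v_L$, where $L\ge d$.

- **(a)** For a unit vector $h$, we have $\mathbb P(|\langle v,h\rangle|<\eta/\sqrt d)\le\eta$. This follows from the explicit density of $\langle v,h\rangle$.
- **(b)** With probability at least $1-2e^{-L}$, we have $\sum_l\langle v_l,h\rangle^2\le C(L/d)\|h\|^2$ for all $h$ (Vershynin, 2018, Theorem 4.6.1).
- **(c)** The supremum, over all slabs, of the absolute difference between empirical and true probability has expectation at most $C\sqrt{d/L}$. This holds because slabs have VC dimension $O(d)$ (ibid., Theorem 8.3.23).

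**Proposition A.4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge4Nd$ and*
$$\lambda=C_0\max\{Nd/m,\;N^{-3}\}\log N.$$
*Let $E$ be given by (2), with independent uniform directions and with i.i.d. weights $\gamma_k$ that are independent of the directions. Suppose that $|\int f\gamma_k|\le U\|f\|_\infty$ always holds on $\mathcal F$, and that each $f\in\mathcal F$ satisfies*
$$\mathbb P\Big(\Big|\int f\gamma_k\Big|<\tau\|f\|_\infty\Big)\le e^{-2\lambda}.\tag{7}$$
*Then, with high probability, $\kappa(E)\le N^CU/\tau$.*

*Proof.* We show that it suffices to test finitely many pairs, each determined by only $2Nd$ of the coordinates. The union bound over these pairs is a sample-compression argument in the sense of Littlestone and Warmuth (1986).

*Step 1: a fixed pair.* We use an observation that also underlies the bounds of Carrière et al. (2017) and Dym et al. (2025). If
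$$|\langle v,x-y\rangle|\ge\eta\|x-y\|/\sqrt d\qquad\text{for all }x\in X,\ y\in Y,\tag{8}$$
then $\mathcal W_1(v^TX,v^TY)\ge\eta\,\mathcal W_1(X,Y)/\sqrt d$. By (a), condition (8) fails with probability at most $N^2\eta$.

Take $\eta_0=\lambda e^{-2\lambda}N^{-2}$. Together with (7), this gives
$$\mathbb P\big(|F_k|<\tau\eta_0\,\mathcal W_1(X,Y)/\sqrt d\big)\le(1+\lambda)e^{-2\lambda}\le e^{-\lambda}.\tag{9}$$

*Step 2: a piecewise-linear substitute for $\mathcal W_1$.* By (a)–(c), there are deterministic unit vectors $u_1,\dots,u_L$, with $L\le CN^4d$, that satisfy the inequality in (b) and have the following property. For every unit vector $h$, at most $L/(2N^2)$ of them satisfy $|\langle u_l,h\rangle|<1/(4N^2\sqrt d)$. In particular, they span $\mathbb R^d$. Define
$$S(X,Y)=\frac{\sqrt d}L\sum_{l=1}^L\mathcal W_1(u_l^TX,u_l^TY).$$
For any pair $X,Y$, at least half of the $u_l$ satisfy (8) with $\eta=1/(4N^2)$. This gives the first inequality below. The second follows by projecting an optimal plan and using (b) and Cauchy–Schwarz:
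$$\mathcal W_1/(8N^2)\le S\le C\,\mathcal W_1.\tag{10}$$

*Step 3: test rays.* Fix the sizes $n,n'$ of $X,Y$. The quantities $F$, $S$ and $\mathcal W_1$ are positively homogeneous and invariant under common translations. We may therefore place the first point of $X$ at the origin and regard the pair as a vector $z\in\mathbb R^D$, where $D=(n+n'-1)d\le2Nd$.

For $I\subseteq[m]$, let $\mathcal H_I$ be the family of linear forms $z\mapsto\langle w,p-p'\rangle$. Here $p,p'$ are two of the $n+n'$ labeled points, and $w$ is one of the $u_l$ or one of the $v_k$ with $k\in I$. The kernels of these forms divide $\mathbb R^D$ into closed full-dimensional cones, which we call *chambers*. The chambers are pointed, because the $u_l$ span $\mathbb R^d$. On each chamber, $S$ and the functions $F_k$, $k\in I$, agree with linear forms.

Let $|I|=2Nd$. Call a ray an *$I$-ray* if, for some chamber of $\mathcal H_I$, it lies in the common kernel of $D-1$ linearly independent forms, taken from $\mathcal H_I$ and from the forms representing $F_k$, $k\in I$, on that chamber. The collection of $I$-rays depends only on the parameters indexed by $I$.

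For each chamber, at most $CN^6d$ forms are available. The number of chambers and the number of choices of $D-1$ forms are each at most $(CN^5)^{2Nd}$. Hence there are at most $N^{CNd}$ $I$-rays.

*Step 4: the union bound.* Put $J=\lceil\max\{Nd,m/N^3\}\rceil$. Then $J\le m/4$, $m/J\le N^3$ and $\lambda m\ge\frac12C_0J\log N$.

Condition on the parameters indexed by $I$, and fix an $I$-ray. There are at least $m-2J$ indices outside $I$. By (9), the probability that fewer than $J$ of them satisfy $|F_k|\ge\tau\eta_0\mathcal W_1/\sqrt d$ on this ray is at most $\binom mJe^{-\lambda(m-3J)}$. Summing over the sizes, the sets $I$ and the rays bounds the total failure probability by
$$N^2\binom m{2J}\binom mJN^{CNd}e^{-\lambda m/4}\le N^{(C'-C_0/8)J},$$
where $C'$ does not depend on $C_0$. Fix $C_0$ so that this is at most $e^{-Nd}$. Outside this event, (10) shows that every $I$-ray satisfies
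$$\|F(z)\|_1\ge c\,J\tau\eta_0\,S(z)/\sqrt d.\tag{11}$$

*Step 5: all pairs.* Subdivide each chamber of $\mathcal H_{[m]}$ according to the signs of $F_1,\dots,F_m$. We obtain pointed polyhedral cones that cover $\mathbb R^D$, and on each of them both sides of (11) are linear.

An extreme ray of such a cone is cut out by $D-1$ independent defining forms. These involve fewer than $2Nd$ indices $k$. Extend those indices to a set $I$ of size $2Nd$. The chamber of $\mathcal H_{[m]}$ lies in a chamber of $\mathcal H_I$, and for $k\in I$ the same form represents $F_k$ on both. So the extreme ray is an $I$-ray.

A pointed polyhedral cone is generated by its extreme rays, and thus (11) holds for every $z$. With $C_0$ fixed, we have $\eta_0\ge N^{-C}$. Using (1), (10) and $\|F\|_2\ge\|F\|_1/\sqrt m$, we obtain
$$\|F\|_2\ge N^{-C}\tau\sqrt{m/d}\;\mathcal W_2(X,Y).$$
Finally, apply (b) to $v_1,\dots,v_m$ and project an optimal plan. With high probability, all pairs satisfy
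$$\|F\|_2^2\le U^2N^2\sum_k\mathcal W_2^2(v_k^TX,v_k^TY)\le CU^2N^2\,\frac md\,\mathcal W_2^2(X,Y).\qquad∎$$

### A.4 Upper bounds

We need two results on the size of analytic functions. Below, $|\Omega|$ denotes Lebesgue measure.

**Turán–Nazarov inequality** (Nazarov, 1994). If $G(x)=\sum_{j=1}^Ka_je^{i\nu_jx}$ with real $\nu_j$, and $\Omega\subseteq[0,T]$ has positive measure, then $\sup_{[0,T]}|G|\le(CT/|\Omega|)^{K-1}\sup_\Omega|G|$. In particular, for $0<a\le T$,
$$\Big|\Big\{x\in[0,T]:|G(x)|<\Big(\frac a{CT}\Big)^K\sup_{[0,T]}|G|\Big\}\Big|\le a.\tag{12}$$

**Kovrijkine's lemma** (Kovrijkine, 2001, Lemma 1). Let $\varphi$ be analytic in $|z|<5$, with $|\varphi(0)|\ge1$ and $\max_{|z|\le4}|\varphi|=\Phi$. Then $\sup_{[0,1]}|\varphi|\le(C/|\Omega|)^{\log_2\Phi}\sup_\Omega|\varphi|$ for every $\Omega\subseteq[0,1]$ of positive measure.

Write a step function as $f=\sum_jb_j\mathbf 1_{(0,t_j)}$ with distinct $t_j\in(0,1]$, and set $G_f(x)=\sum_jb_j\sin(2\pi t_jx)$. For $\sigma\in\{1,N\}$,
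$$\int_0^1f(t)\,2\sqrt\sigma\,(1+\xi)\cos(2\pi\sigma\xi t)\,dt=\frac{1+\xi}{\pi\sqrt\sigma\,\xi}\,G_f(\sigma\xi).\tag{13}$$
Since $|G_f(x)|\le\|b\|_1\min\{1,2\pi x\}$, the absolute value of (13) lies between $|G_f(\sigma\xi)|/(\pi\sqrt N)$ and $3\sqrt N\|b\|_1$.

For $f\in\mathcal F$, both $f$ and $g_kf$ have at most $3N$ pieces. So we may take $U=N^C$ in Proposition A.4 for all three embeddings, and it remains to verify (7). From now on, $\lambda$ is as in that proposition.

**Lemma A.5.** *For $f\in\mathcal F$, the number $G^*=\max_{[0,2N]}|G_f|$ satisfies $\|f\|_\infty\le\|b\|_1\le3N^3G^*$.*

*Proof.* The first inequality is immediate. For the second, write $G_f=G_1+G_2$, where $G_1$ collects the terms with $t_j\in\frac1n\mathbb Z$. Then $G_1$ has period $n$, $G_2$ has period $n'$, and each has at most $N$ terms.

The function $G_2(x+n)-G_2(x)=G_f(x+n)-G_f(x)$ is bounded by $2G^*$ on $[0,n']$. For a term of $G_2$, its Fourier coefficient at frequency $t_j$ has modulus $|b_j\sin(\pi nt_j)|$. This is at least $2|b_j|/N$, because $nt_j\in\frac1{n'}\mathbb Z\setminus\mathbb Z$. So the coefficients of $G_2$ satisfy $|b_j|\le NG^*$.

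It follows that $|G_1|\le(N^2+1)G^*$ on $[0,n]$, and so the coefficients of $G_1$ satisfy $|b_j|\le2(N^2+1)G^*$. Summing gives the claim. ∎

**Lemma A.6.** *Let $\sigma\in\{1,N\}$ and $\Lambda=N\lambda/\sigma$. The weight in (13) satisfies (7) with*
$$\log(1/\tau)\le C\big(N\log(1+\Lambda)+N\lambda+\log N\big).$$

*Proof.* Let $f\neq0$. By (13) and Lemma A.5, it suffices to prove that $\mathbb P(|G_f(\sigma\xi)|<\tau_0G^*)\le e^{-2\lambda}$ for some $\tau_0$ that obeys the stated bound and does not depend on $f$. The variable $\sigma\xi$ has the decreasing density $\sigma/(\sigma+x)^2$.

*Case $\Lambda\le1/64$.* Let $s=\max\{\log N,64N\Lambda\}\le N$, and choose $x_0\in[0,2N]$ with $|G_f(x_0)|=G^*$. The function $\varphi(z)=G_f(x_0+sz)/G^*$ has $|\varphi(0)|=1$. By Lemma A.5, it is bounded by $3N^3e^{8\pi s}\le e^{Cs}$ on $|z|\le4$.

Kovrijkine's lemma now shows that $|G_f|\ge e^{-Cs}G^*$ on at least half of $[x_0,x_0+s]$. On this interval the density is at least $\sigma/(16N^2)$. So this inequality holds at $\sigma\xi$ with probability at least $s\sigma/(32N^2)\ge2\lambda$. Since $1-2\lambda\le e^{-2\lambda}$, we can take $\tau_0=e^{-Cs}$.

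*Case $\Lambda>1/64$.* Put $a=\sigma/(e^{3\lambda}-1)$ and $T=64Ne^{3\lambda}$, so that $a\le T$. The function $G_f$ is a sum of at most $4N$ exponentials, and we apply (12) with $\tau_0=(a/(CT))^{4N}$.

A set of measure at most $a$ has probability at most $\mathbb P(\sigma\xi\le a)=e^{-3\lambda}$. Also, $\mathbb P(\sigma\xi>T)\le\sigma/T\le\lambda e^{-3\lambda}$. The sum of these probabilities is at most $e^{-2\lambda}$. Finally, $T/a\le192\Lambda e^{6\lambda}$, which gives the required bound on $\tau_0$. ∎

*Proof of part 2 of Theorems 4.1 and 4.2.* By Proposition A.4 and Lemma A.6, with high probability,
$$\log\kappa\le C\big(N\log(1+N\lambda/\sigma)+N\lambda+\log N\big).$$
For $\sigma=N$, this is at most $C(N\lambda+\log N)\le C(1+N^2d/m)\log N$.

For $\sigma=1$, note that $\lambda\le C\log(1+N\lambda)$. This is clear if $\lambda\le1$, and otherwise follows from $\lambda\le C_0\log N$. So the term $N\lambda$ is absorbed by the first term, and substituting the definition of $\lambda$ gives the claim. ∎

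*Proof of Theorem 4.3.* Let $0\ne f\in\mathcal F$, and write $G_l$ for the function $G_{f\mathbf 1_{\mathcal I_l}}$. By (13),
$$\Big|\int f\gamma_k\Big|\ge\frac1{\pi\sqrt N}\Big|\sum_{l=1}^Ng_{k,l}\,G_l(N\xi_k)\Big|.\tag{14}$$
Choose a cell $\mathcal I_{l_0}$ on which $|f|$ has essential supremum $\|f\|_\infty$. This open cell contains at most one point of each of the grids $\frac1n\mathbb Z$ and $\frac1{n'}\mathbb Z$. So $G_{l_0}$ has at most four sine terms, and one of their coefficients has modulus at least $\|f\|_\infty/4$. Since $G_{l_0}$ has period $Nnn'\le N^3$, the formula for its Fourier coefficients gives
$$\sup_{[0,N^3]}|G_{l_0}|\ge\|f\|_\infty/8.$$

Put $\varepsilon=e^{-2\lambda}/3\ge N^{-C}$. Apply (12) with $K=8$, $a=\varepsilon$ and $T=N^3/\varepsilon$. The density of $N\xi_k$ is at most $1$, and $\mathbb P(N\xi_k>T)\le\varepsilon$. Thus, except with probability $2\varepsilon$,
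$$|G_{l_0}(N\xi_k)|\ge\Big(\frac{\varepsilon^2}{CN^3}\Big)^8\frac{\|f\|_\infty}8\ge N^{-C}\|f\|_\infty.$$

Now condition on all variables except $g_{k,l_0}$, whose density is at most $\frac12$. The sum in (14) has modulus at least $\varepsilon|G_{l_0}(N\xi_k)|$, except with probability $\varepsilon$. The total failure probability is at most $3\varepsilon=e^{-2\lambda}$. So (7) holds with $\tau=N^{-C}$, and Proposition A.4 completes the proof. ∎
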